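# Finding the Detection Limit of Entry-Wise Deviations in Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several goodness-of-fit tests for the stochastic block model, including the maximum entry-wise deviation test, use only the number of neighbours that each node has in each hypothesized community. We ask how much lack of fit these counts can reveal, whatever statistic is built from them. For alternatives in which true communities have been merged, we find the exact asymptotic power envelope of all such tests, and we give a chi-square test that is consistent whenever any of them is. If $r$ communities are merged into one, the minimax separation rate on $n$ nodes is $n^{-1/(4r)}$. In sparse networks, well-separated communities are always detectable from the counts when the average degree is of larger order than $n^{1-1/(2r)}$, and they can be undetectable when it is of smaller order. The hardest alternatives can be built from equal-sized communities, and no moment of the deviations below the $2r$th exposes them. We also extend the rate to a growing number of communities.

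## 1 Introduction

The stochastic block model (Holland et al., 1983) is the standard description of a network with communities. Each of $n$ nodes has a label $\sigma(i)\in\{1,\ldots,k\}$. The entries $A_{ij}$, $i<j$, of the symmetric adjacency matrix are independent Bernoulli variables with means $P_{ij}=B_{\sigma(i)\sigma(j)}$.

Some tests of this model use the whole adjacency matrix, through its spectrum or its cycles (Bickel and Sarkar, 2016; Lei, 2016; Banerjee and Ma, 2017). Others first reduce it to the number of neighbours of each node in each hypothesized community. With one community these counts are the degrees, whose variance was used by Snijders (1981) and Ouadah et al. (2020). Hu et al. (2021) standardized the counts, called them entry-wise deviations, and took their maximum. Zhang and Amini (2023) formed a chi-square statistic from them. In surveys such counts may be the only data, and Davison and Ward (2026) studied exact community recovery in that setting.

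The power guarantee of Hu et al. requires some deviation to have a diverging mean. They observed that their test fails for the planted partition model with equal-sized communities, and proposed adding an artificial community to the network. This leaves a more basic question, which to our knowledge has not been asked: *for a given membership vector, which departures from the model can be detected from the deviations at all?*

In this article, we answer it for merged alternatives, the class in Corollary 1 of Hu et al., at every diverging average degree. One explicit number $\Gamma_n$ determines the best asymptotic power of all tests based on the counts. It can diverge when every deviation has mean zero, because merging communities also reduces the variances. However, mean shifts and variance deficits can cancel, and the order of cancellation grows with the number $r$ of merged communities. This gives the rate $n^{-1/(4r)}$. For comparison, the whole matrix detects a planted partition at rate $n^{-1/2}$ (Banerjee and Ma, 2017).

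We use two lines of earlier work. The first is the binomial description of degree sequences of homogeneous random graphs (McKay and Wormald, 1997; McKay and Skerman, 2016; Liebenau and Wormald, 2023, 2024). The second is moment matching for normal mixtures, where the exponent $1/(4r)$ arises in parameter estimation (Ho and Nguyen, 2016; Wu and Yang, 2020). In particular, Zhang and Zhang (2026) used the zero count of Kalai et al. (2010) to show that a nontrivial mixture of $r$ normal laws cannot match $2r$ moments of a normal law. We need a quantitative form of that fact, a matching mixture that a symmetric matrix $B$ can produce, and a reduction of the dependent counts to a mixture sample.

Section 2 presents the test, the power envelope and the detection limit. Section 3 lets the number of communities grow, and Section 4 discusses limitations. The proofs are in the supplementary materials.

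## 2 Goodness-of-fit tests based on counts

Let $\sigma_0$ be a hypothesized membership vector with $k_0$ classes. We call its classes $V_u=\sigma_0^{-1}(u)$ *groups*, and reserve the word *community* for the classes of $\sigma$. Put $m_u=|V_u|$ and $N_{uv}=m_v-1\{u=v\}$. Let $p_{uv}$ and $\hat p_{uv}$ be the averages of $P_{ij}$ and $A_{ij}$ over $i\in V_u$, $j\in V_v$, $i\ne j$. For $i\in V_u$, the counts and the entry-wise deviations are
$$
d_{iv}=\sum_{j\in V_v\setminus\{i\}}A_{ij},\qquad
\hat\rho_{iv}=\frac{d_{iv}-N_{uv}\hat p_{uv}}{\sqrt{N_{uv}\hat p_{uv}(1-\hat p_{uv})}} .
$$

A test is *count-based* if it is a possibly randomized function of $(d_{iv})$ that is invariant under permutations of the nodes within groups. The test based on $\max|\hat\rho_{iv}|$ is count-based. So are its bootstrap and augmented versions computed with the given $\sigma_0$, since their artificial edges are generated from $\hat p$.

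Let $e_l$ be the $l$th elementary symmetric polynomial. For any $a\in\{0,1\}^N$ with sum $d$, put
$$
K_l(d;N,p)=\binom Nl^{-1/2}e_l(y_1,\ldots,y_N),\qquad y_j=\frac{a_j-p}{\sqrt{p(1-p)}} .
$$
These are the Krawtchouk polynomials, an orthonormal basis for $\mathrm{Bin}(N,p)$. For $\nu\in\{0,1,\ldots\}^{k_0}$, write $|\nu|=\sum_v\nu_v$. Given an integer $r$, define
$$
\hat Z_{u\nu}=\frac1{\sqrt{m_u}}\sum_{i\in V_u}\prod_{v=1}^{k_0}K_{\nu_v}(d_{iv};N_{uv},\hat p_{uv}),
\qquad
S_n=\sum_{u=1}^{k_0}\ \sum_{2\le|\nu|\le2r}\hat Z_{u\nu}^2 .
$$
Thus $S_n=\|\hat Z\|^2$ for a vector $\hat Z$ of dimension $J=k_0\{\binom{k_0+2r}{2r}-k_0-1\}$. This is a smooth test in the sense of Neyman (1937). Its components are signed star counts, whose use in graph statistics is well established (Janson, 1994; Bangachev and Bresler, 2025; Grübel, 2026).

### 2.1 The asymptotic null distribution

In this section $k_0$, $r$ and $c>0$ are fixed, while $B$, $\sigma$ and $\sigma_0$ may depend on $n$. We use the following conditions.

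**(A1)** For some $\rho=\rho_n\le1$ with $n\rho\to\infty$, all entries of $B$ lie in $[c\rho,\min(\rho/c,1-c)]$.

**(A2)** Every group has at least $cn$ nodes and meets at most $r$ communities.

Condition (A1) allows any diverging average degree. Condition (A2) allows groups to cut across communities, with arbitrarily small intersections.

**Theorem 1.** *Suppose that (A1) and (A2) hold and $\sigma=\sigma_0$. Then $\hat Z\to N(0,I_J)$ and $S_n\to\chi^2_J$ in distribution.*

We therefore reject when $S_n$ exceeds the $1-\alpha$ quantile of $\chi^2_J$. To test $k=k_0$, one may replace $\sigma_0$ by a strongly consistent estimate without changing the null limit.

### 2.2 The asymptotic power

For $i\in V_u$ and $j\in V_v\setminus\{i\}$, let
$$
\xi_{ij}=\frac{P_{ij}-p_{uv}}{\sqrt{p_{uv}(1-p_{uv})}},\qquad
\mu_{iv}=\frac1{\sqrt{N_{uv}}}\sum_{j\in V_v\setminus\{i\}}\xi_{ij},\qquad
s_{iv}=\frac1{N_{uv}}\sum_{j\in V_v\setminus\{i\}}\xi_{ij}^2 .
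$$
We measure lack of fit by
$$
\delta_n^2=\frac1{n(n-1)}\sum_{i\ne j}\xi_{ij}^2 .
$$
When $\mu_{iv}$ is bounded, $\hat\rho_{iv}$ is approximately $N(\mu_{iv},1-s_{iv})$. Define the Hermite polynomials $H_l$ by $e^{\mu t-st^2/2}=\sum_lH_l(\mu,s)t^l/l!$, and put
$$
\gamma_{u\nu}=\frac1{\sqrt{m_u}}\sum_{i\in V_u}\prod_{v}\frac{H_{\nu_v}(\mu_{iv},s_{iv})}{\sqrt{\nu_v!}},
\qquad
\Gamma_n^2=\|\gamma\|^2=\sum_u\sum_{2\le|\nu|\le2r}\gamma_{u\nu}^2 .
$$

**Theorem 2.** *Suppose that (A1) and (A2) hold. Then $\Gamma_n\ge c_1\sqrt n\,\delta_n^{2r}$, where $c_1>0$ depends only on $c,k_0,r$. If $\Gamma_n\to\infty$, then $S_n/\Gamma_n^2\to1$ in probability. In particular, the power tends to one if $n^{1/(4r)}\delta_n\to\infty$.*

For the converse, we consider merged alternatives.

**(A3)** Every community has at least $cn$ nodes and is contained in one group.

Let $\Phi$ be the standard normal distribution function, and let $t_\alpha=\Phi^{-1}(1-\alpha)$.

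**Theorem 3.** *Suppose that (A1)–(A3) hold and $\Gamma_n\to\Gamma<\infty$. Every count-based test with rejection probability at most $\alpha+o(1)$ under the block model $(p,\sigma_0)$ has power at most*
$$
\Phi(\Gamma-t_\alpha)+o(1).
$$
*If $\Gamma>0$, the test that rejects when $\gamma^\top\hat Z>\Gamma_nt_\alpha$ attains this bound. Moreover, $S_n$ converges to the noncentral law $\chi^2_J(\Gamma^2)$.*

Under (A1)–(A3), a consistent count-based test therefore exists if and only if $\Gamma_n\to\infty$, and $S_n$ is then consistent. If $\Gamma_n\to0$, no count-based test has asymptotic power above its level. In that case we call the alternative *invisible*.

For dense networks, the guarantee of Hu et al. requires $\max|\mu_{iv}|\gg\sqrt{\log n}$. Under (A3), inequality (S5) below shows that $S_n$ needs only $\max(\mu_{iv}^2+s_{iv})\gg n^{-1/(2r)}$.

As an example, take $k_0=1$ and a dense planted partition model with two communities and connection probabilities $p$ and $q$. Then $\delta_n\asymp|p-q|$.

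- With equal sizes, $\mu_{i1}=0$ and $s_{i1}=\delta_n^2$. The threshold is $|p-q|\asymp n^{-1/4}$.
- With sizes $(n\pm\sqrt n)/2$, we have $\mu_{i1}=\delta_n(\pm\sqrt n-1)/\sqrt{n-1}$ and $s_{i1}=\delta_n^2$. Hence $\gamma_{1,2}=0$, $\gamma_{1,3}=O(\delta_n^3)$ and $\gamma_{1,4}\sim-\sqrt{n/6}\,\delta_n^4$. The threshold is $|p-q|\asymp n^{-1/8}$.

Moving only $\sqrt n/2$ nodes thus halves the exponent.

### 2.3 The detection limit

We next show that the inequality in Theorem 2 has the right exponent for every $r$.

**Theorem 4.** *Let $r\ge2$, and let the null model $(p,\sigma_0)$ satisfy (A1) and (A2). There is $c_2>0$ such that the following holds for all $0<\varepsilon_n\le c_2\sqrt\rho$. One can split $V_1$ into $r$ communities whose sizes differ by at most one, and change the probabilities within $V_1$ while keeping their average, so that:*

*(i) conditions (A1)–(A3) hold with a smaller $c$, and $\delta_n\asymp\varepsilon_n$;*

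*(ii) the $r$ new rows of $B$ are at mutual distances of order $\varepsilon_n\sqrt\rho$;*

*(iii) $\Gamma_n=O(\sqrt n\,\varepsilon_n^{2r}+\varepsilon_n^2)$, and $\hat Z_{u\nu}=O_P(1)$ for $2\le|\nu|<2r$.*

By (iii), the order $2r$ in $S_n$ cannot be lowered, even when $\delta_n$ is of order one. In particular, the variance of the counts is not enough for any $r\ge2$.

Call a model *well separated* if the rows of $B/\rho$ are at mutual sup-norm distance at least $c$.

**Corollary 1.** *Fix $k>k_0$ and put $r=k-k_0+1$. Consider alternatives with $k$ communities that satisfy (A1)–(A3), where $c$ is sufficiently small.*

*(i) Let $\rho=1$. Then $S_n$ is consistent whenever $\delta_n\gg n^{-1/(4r)}$. For every positive $\varepsilon_n=o(n^{-1/(4r)})$, some alternative with $\delta_n\asymp\varepsilon_n$ is invisible.*

*(ii) If $n\rho\gg n^{1-1/(2r)}$, then $S_n$ is consistent against every well-separated alternative. If $n\rho\ll n^{1-1/(2r)}$, some well-separated alternative is invisible.*

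For instance, the average degree needed for the degree sequence to distinguish every well-separated model from the Erdős–Rényi model is of order $n^{3/4}$ for two communities and $n^{5/6}$ for three.

## 3 Extension to a growing number of communities

When $k_0$ grows, the relevant sample size is $m=n/k_0$, and we follow Hu et al. in taking a maximum. Let $\mathbf 1_v$ be the $v$th unit vector, and put
$$
M_n=\max_{u,v}\ \max_{2\le l\le2r}|\hat Z_{u,l\mathbf 1_v}| .
$$
Let $\delta_{\max}^2$ be the largest, over $(u,v)$, of the averages of $\xi_{ij}^2$ on $V_u\times V_v$.

**Theorem 5.** *Fix $r\ge2$ and $0<\eta<1/4$. Suppose that (A1) holds, $m\ge n^c$ and $m\rho\to\infty$. Suppose also that every group has size in $[cm,m/c]$ and meets at most $r$ communities.*

*(i) The test that rejects when $M_n>m^\eta$ has size tending to zero. Its power tends to one if $\delta_{\max}\ge m^{-1/(4r)+\eta}$.*

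*(ii) If $0<\varepsilon_n\le c_2\sqrt\rho$ and $\varepsilon_n=o(m^{-1/(4r)})$, there is an alternative with $\delta_{\max}\asymp\varepsilon_n$ against which every count-based test has power at most its size plus $o(1)$.*

## 4 Discussion

Under a merged alternative, the counts carry the same information as a sample from a finite mixture whose components differ in both mean and variance. This is why the detection limit depends so strongly on the number of merged communities.

Our lower bounds concern a given membership vector. They also cover an estimate that equals $\sigma_0$ with high probability under both hypotheses. They do not cover procedures that gain information by clustering again, such as the version of Zhang and Amini's test with $k_0+1$ column classes. Outside (A3), for example when only a few labels are wrong, the maximum deviation may be preferable to $S_n$.

Theorem 5 leaves a factor $m^{o(1)}$ undetermined, and we have not treated growing $r$ or degree correction. All results are asymptotic, and we report no simulations.

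## Supplementary Materials

Constants $C$ may change from line to line and do not depend on $n$.

### S1 Lemmas

We start with two published results.

**Lemma 1** (Kalai et al., 2010, Proposition 7). *A nonzero linear combination of $j$ normal densities with distinct variances has at most $2(j-1)$ zeros.*

**Lemma 2** (Liebenau and Wormald, 2024, Proposition 1.1; 2023, Theorem 1.4; McKay and Skerman, 2016, Theorem 1). *Let $n_1,n_2\asymp n$ and $M/n\to\infty$, with edge density bounded away from one. The following approximations have total variation error $o(1)$.*

*(a) The degrees of a uniform graph with $n_1$ nodes and $M$ edges are independent $\mathrm{Bin}(n_1-1,p)$ variables conditioned to sum to $2M$.*

*(b) The two degree sequences of a uniform bipartite graph with sides $n_1,n_2$ and $M$ edges are independent samples from $\mathrm{Bin}(n_2,p)$ and $\mathrm{Bin}(n_1,p)$, each conditioned to sum to $M$.*

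*These conditional laws do not depend on $p\in(0,1)$.*

For $z=(\mu,s)\in\mathbb R^2$, write $|z|=(\mu^2+|s|)^{1/2}$. Since $H_l(\lambda\mu,\lambda^2s)=\lambda^lH_l(z)$, we have $|H_l(z)|\le C_l|z|^l$. Given points $z_1,\ldots,z_r$, weights $w_a\ge0$ and $R>\max|s_a|$, put
$$
h_l=\sum_aw_aH_l(z_a),\qquad g(x)=\sum_aw_a\{\varphi_{R-s_a}(x-\mu_a)-\varphi_R(x)\},
$$
where $\varphi_R$ is the $N(0,R)$ density. The polynomial $H_l(\cdot,R)$ is monic of degree $l$, and its generating function gives
$$
\int g=0,\qquad\int H_l(x,R)g(x)\,dx=h_l\quad(l\ge1).\tag{S1}
$$
By Lemma 1 and a perturbation of the variances, $g$ changes sign at most $2r$ times. Hence $qg\ge0$ for some nonzero polynomial $q$ of degree at most $2r$. We call $q$ a *sign polynomial*.

The next lemma makes the rigidity theorem of Zhang and Zhang (2026) quantitative, with no lower bound on the weights.

**Lemma 3.** *For $r\ge1$ and $L\ge1$ there is $C$ such that, whenever all $|s_a|\le L$,*
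$$
\sum_{a=1}^rw_a|z_a|^{2r}\le C\max_{1\le l\le2r}|h_l| .
$$

*Proof.* We use induction on $r$. If the claim fails, there is a sequence of configurations with $\sum w_a|z_a|^{2r}=1$ and $h_l\to0$ for $1\le l\le2r$.

If $\lambda=\max|z_a|<1$, replace $(\mu_a,s_a,w_a)$ by $(\mu_a/\lambda,s_a/\lambda^2,\lambda^{2r}w_a)$. This keeps the normalization and multiplies $h_l$ by $\lambda^{2r-l}\le1$. So we may assume $\max|z_a|\ge1$. Along a subsequence, each $z_a$ either converges or has $|\mu_a|\to\infty$.

We use the following observation twice. Let $I$ be a proper subset of the indices on which $z_a$ is bounded, and suppose that $\sum_Iw_aH_l(z_a)\to0$ for $1\le l\le2r-2$. By induction $\sum_Iw_a|z_a|^{2r-2}\to0$, and hence $\sum_Iw_a|z_a|^{2r}\to0$. For $r=1$ the set $I$ is empty and no induction is needed.

Suppose first that some points diverge, and let $I$ index the others. The divergent points contribute $o(1)$ to $h_l$ for $l<2r$, so the observation applies. At a divergent point, $H_{2r}(z_a)\sim|z_a|^{2r}$. Thus $h_{2r}\to1$, a contradiction.

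Suppose next that all points converge, and let $I$ index those with limit zero. This is a proper subset. The remaining weights are bounded, so we may assume that they converge. Denote limits by a star. For $l>2r$,
$$
h_l\to\sum_{a\notin I}w_a^*H_l(z_a^*).
$$
Fix $R>L$. By (S1), the limit $\Psi(f)=\lim\int fg$ exists for every polynomial $f$, and it vanishes when $\deg f\le2r$.

Normalize the sign polynomials and take a subsequential limit $q\ne0$. Then $\Psi(qf^2)\ge0$ for all $f$, and $\Psi(q)=0$. The Cauchy–Schwarz inequality gives $\Psi(qf)=0$ for all $f$. Division by $q$ with remainder now gives $\Psi=0$.

It follows that $\sum_{a\notin I}w_a^*\exp(\mu_a^*t-s_a^*t^2/2)$ is a polynomial in $t$. The functions $e^{\mu t-st^2/2}$ with distinct $(\mu,s)$ are linearly independent over the polynomials. Since $z_a^*\ne0$ and $w_a^*\ge0$, all these weights vanish. The observation then applies to $I$ and gives $\sum w_a|z_a|^{2r}\to0$, a contradiction. ∎

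**Lemma 4.** *For every $r\ge2$ there are $\mu\in\mathbb R^r$ and a symmetric $r\times r$ matrix $\Delta$, with distinct rows and zero row sums, such that*
$$
\sum_aH_l(\mu_a,s_a)=0\quad(1\le l<2r),\qquad\text{where } s_a=\frac1r\sum_b\Delta_{ab}^2 .
$$

*Proof.* **Step 1: a degree computation.** For positive weights $w$, let $F_w:(\mathbb R^2)^r\to\mathbb R^{2r}$ send $(z_a)$ to $(h_1,\ldots,h_{2r})$. By Lemma 3 its only zero is the origin. By homogeneity it is proper, and by homotopy its Brouwer degree does not depend on $w$.

Take $w_a=\lambda^{-a^2+a/2}$ and substitute $(\lambda^a\mu_a,\lambda^{2a}s_a)$ for $z_a$. The $a$th term of $h_l$ then carries the power $al-a^2+a/2$ of $\lambda$, which is uniquely largest at $a=\lceil l/2\rceil$. Divide each coordinate by its largest power of $\lambda$ and let $\lambda\to\infty$. The maps converge locally uniformly to the product of the planar maps
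$$
z_a\mapsto(H_{2a-1}(z_a),H_{2a}(z_a)),\qquad a=1,\ldots,r.
$$
On the part of $|z|=1$ with $s>0$, the two coordinates have $2a-1$ and $2a$ simple interlacing zeros, those of the classical Hermite polynomials. On the part with $s\le0$, $H_{2a}$ is positive and $H_{2a-1}$ has the sign of $\mu$. There are thus $4a$ alternating sign changes, and the winding number is $\pm a$. Hence $\deg F_w=\pm r!$.

**Step 2: a symmetric solution.** Take all $w_a=1$ and identify $z_a$ with $s_a+\mathrm i\mu_a\in\mathbb C$. Then $F_w=\bar F\circ(e_1,\ldots,e_r)$ for a continuous proper map $\bar F:\mathbb C^r\to\mathbb R^{2r}$. The map $(e_1,\ldots,e_r)$ has degree $r!$, so $\deg\bar F=\pm1$.

Complex conjugation of the argument of $\bar F$ changes the signs of the $h_l$ with odd $l$. Both involutions have $r$-dimensional fixed spaces. For an equivariant self-map of a sphere with a linear involution, the degree has the same parity as the degree on the fixed sphere (tom Dieck, 1987, Chapter II). Apply this to the one-point compactifications. The restriction of $\bar F$ to the fixed spaces has odd degree and is therefore onto.

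We obtain a multiset $\{z_a\}$, invariant under $\mu\mapsto-\mu$, with $h_1=\cdots=h_{2r-1}=0$ and $h_{2r}=-1$.

**Step 3: all $s_a$ are positive.** A sign polynomial satisfies $\int qg>0$. By (S1) its coefficient of $x^{2r}$ is negative, so $g(x)\le0$ for large $|x|$. This rules out both $s_a<0$ and $s_a=0\ne\mu_a$, since in either case $\varphi_{R-s_a}(x-\mu_a)/\varphi_R(x)$ is unbounded. Lemma 3 for $r-1$ points rules out $z_a=0$.

**Step 4: the matrix.** If $r=2$, then $h_2=0$ forces $\mu_1=-\mu_2\ne0$, so $s_1=s_2$ by symmetry.

If $r\ge3$, we claim that the largest $s_a$ satisfies $\sqrt{s_a}<\sum_{b\ne a}\sqrt{s_b}$. This is clear if the maximum is attained twice. Otherwise $\mu_a=0$ by symmetry. Note that $H_4(0,s)=3s^2$ and $H_4(\mu,s)=(\mu^2-3s)^2-6s^2$. Since $h_4=0$ and the points with $\mu_b\ne0$ come in pairs,
$$
3s_a^2\le6\sum_{b:\mu_b\ne0}s_b^2\le12\Big(\frac12\sum_{b\ne a}\sqrt{s_b}\Big)^4,
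$$
which proves the claim.

In both cases there are distinct planar vectors with lengths $\sqrt{rs_a}$ and sum zero. For $r\ge3$, take the sides of a strictly convex polygon. Let $\Delta$ be the positive semidefinite square root of their Gram matrix. Its rows have the same inner products as these vectors. They are therefore distinct, sum to zero, and have squared lengths $rs_a$. ∎

For $r=3$, one solution is $\mu=(1,0,-1)$ and $s=(1-\sqrt2/3,\ 2\sqrt2/3,\ 1-\sqrt2/3)$.

The last lemma removes the conditioning on unobserved edge totals. Assume (A3), let $n_a$ be the community sizes, and fix a group $u$. Let $\omega$ be the community of a uniformly chosen node of $V_u$. Given $\omega=a$, draw independent variables $X_b\sim\mathrm{Bin}(n_b-1\{a=b\},B_{ab})$. Let $D_v$ be the sum of $X_b$ over the communities $b$ in $V_v$, and let $f_u$ be the law of $D=(D_v)_v$.

Take $m_u$ independent copies, indexed by $i$, and put
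$$
\mathbf D=(D_i)_i,\qquad T=\sum_iD_i,\qquad
W=\Big(\sum_i1\{\omega_i=a\},\ \sum_i1\{\omega_i=a\}X_{ib}\Big)_{a,b}.
$$
Each value $w$ of $W$ determines a value $t$ of $T$. Call $w$ *$L$-typical* if its label counts equal $n_a$ and its other coordinates are within $Ln\sqrt\rho$ of their means.

**Lemma 5.** *Suppose that (A1)–(A3) hold and $\max_{i,v}(\mu_{iv}^2+s_{iv})\to0$. Fix $L$.*

*(a) Uniformly over $L$-typical $w$, the laws of $\mathbf D$ given $W=w$ and given $T=t$ are at total variation distance $o(1)$.*

*(b) Uniformly over $\|t-ET\|\le Ln\sqrt\rho$, the probability $P(T=t)$ is asymptotic to the density of independent normal variables with means $m_uN_{uv}p_{uv}$ and variances $m_uN_{uv}p_{uv}(1-p_{uv})$.*

*Proof.* **Step 1: coordinates.** Put $\tau=\sqrt{n\rho}$. It suffices to work along subsequences on which the assignment of communities to groups is fixed and $\rho$, $B/\rho$ and $n_a/n$ converge.

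Choose a reference community in each group. Let $\bar D=D-\lfloor ED\rfloor$, and let $Y$ list $X_b-\lfloor E(X_b\mid\omega)\rfloor$ for the non-reference communities $b$. Let $U$ list

- $1\{\omega=a\}$ and $1\{\omega=a\}\bar D$, for non-reference $a$ in $V_u$;
- $1\{\omega=a\}Y$, for all $a$ in $V_u$.

Then $W$ and $\sum_i(\bar D_i,U_i)$ determine each other. Let $(\omega',Y',U')$ be a conditionally independent copy given $D$, and put $\Xi=(\bar D,U,U')$. Let $\Lambda$ be the diagonal matrix with entry $1$ for the indicator coordinates and $\tau$ for the others.

**Step 2: the limit law.** Given $\omega$, the variable $D_v$ has mean $N_{uv}p_{uv}+o(\tau)$ and variance $N_{uv}p_{uv}(1-p_{uv})(1+o(1))$. By the local limit theorem for Bernoulli sums, the rescaled mass function of $(\bar D,Y)/\tau$ given $\omega=a$ converges locally uniformly to a centred nondegenerate normal density $\psi_a(x,y)$. The same holds for $\bar D/\tau$, with a limit $\psi(x)$ that does not depend on $a$.

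Hence each pair $(\omega,\omega')=(a,a')$ has positive limiting probability. Given this pair, the rescaled mass function of $(\bar D,Y,Y')/\tau$ converges locally uniformly to
$$
\psi_a(x,y)\psi_{a'}(x,y')/\psi(x)>0.\tag{S2}
$$
The vector $\Lambda^{-1}\Xi$ has bounded third moments, so its covariance converges to a matrix $\Sigma$.

**Step 3: aperiodicity.** We claim that if $|Ee^{\mathrm i\theta^\top\Xi}|\to1$ along a sequence of vectors $\theta$ with coordinates in $[-\pi,\pi]$, then $\Lambda\theta\to0$.

Under this hypothesis, $e^{\mathrm i\theta^\top\Xi}$ is within $o_P(1)$ of a deterministic sequence. Given $(\omega,\omega')$, the phase is affine in $(\bar D,Y,Y')$. By (S2), the law of this vector dominates a fixed multiple of the uniform law on an integer box of side $\lfloor\tau\rfloor$. So every slope is $o(1/\tau)$ modulo $2\pi$.

Take both labels to be the reference community, and then vary one at a time. This shows that every non-indicator coordinate of $\theta$ is $o(1/\tau)$. The intercepts must then agree asymptotically modulo $2\pi$. The intercept of the reference pair is zero, so the indicator coordinates tend to zero as well. This proves the claim.

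The same comparison of slopes and intercepts shows that no nonzero linear form is constant under the limit law. Thus $\Sigma$ is nonsingular.

**Step 4: a local limit theorem.** For small $\epsilon>0$, Taylor expansion bounds $|Ee^{\mathrm i\theta^\top\Xi}|$ by $e^{-c'\|\Lambda\theta\|^2}$ on $\|\Lambda\theta\|\le\epsilon$. Elsewhere, Step 3 bounds it by $1-c'$ for large $n$.

Apply Fourier inversion to $\sum_i\Xi_i$. The second region contributes at most $(1-c')^{m_u}$, which is negligible against the polynomial normalization. On the first region, dominated convergence applies. Therefore the rescaled mass function of $m_u^{-1/2}\Lambda^{-1}\sum_i(\Xi_i-E\Xi)$ converges uniformly to the $N(0,\Sigma)$ density. The same argument applies to subvectors of $\Xi$, and this proves (b).

**Step 5: a second moment.** In the limit law, $\omega$ is independent of $x$, and $E(y\mid x,\omega)$ is linear in $x$. So the conditional mean of the scaled $U$ given $x$ is affine in $x$. Since $U$ and $U'$ are conditionally independent, their residuals after linear regression on $x$ are uncorrelated. Under $N(0,\Sigma)$, the second and third blocks are therefore independent given the first.

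Let $W'$ be the statistic $W$ computed from the copies. The chi-square divergence between the two laws in (a) satisfies
$$
1+\chi^2=\frac{P(T=t)\,E\{P(W=w\mid\mathbf D)^2\}}{P(W=w)^2}
=\frac{P(T=t)\,P(W=W'=w)}{P(W=w)^2}.
$$
Typical values $w$ give bounded arguments in Step 4. The normalizing factors cancel, and by conditional independence the ratio of normal densities equals one. So $\chi^2\to0$. ∎

### S2 Proofs of Theorems 1–5 and Corollary 1

Let $Z_{u\nu}$ be defined as $\hat Z_{u\nu}$ with $p$ in place of $\hat p$, and let $Z$ collect the coordinates with $2\le|\nu|\le2r$. Put
$$
\theta_{uv}=\frac{Z_{u,\mathbf 1_v}}{\sqrt{m_u}}=\frac{\sqrt{N_{uv}}(\hat p_{uv}-p_{uv})}{\sqrt{p_{uv}(1-p_{uv})}} .
$$
We use the identity $e_l(y_1-b,\ldots,y_N-b)=\sum_j\binom{N-j}{l-j}(-b)^{l-j}e_j(y)$ with $b=\theta/\sqrt N$. For $|\theta|\le1$, it gives
$$
K_l(d;N,\hat p)=(1+O(\theta))\Big\{K_l(d;N,p)+\sum_{j<l}O(\theta^{l-j})K_j(d;N,p)\Big\},\tag{S3}
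$$
with coefficients that do not depend on $d$.

Under (A1) and (A2), $Z_{u,\mathbf 1_v}$ has mean zero and bounded variance, so $\theta_{uv}=O_P(n^{-1/2})$. Multiply (S3) over $v$ and sum over $i$. The term $Z_{u,0}=\sqrt{m_u}$ receives the coefficient $O_P(n^{-|\nu|/2})$. Hence, under both hypotheses,
$$
\|\hat Z-Z\|=o_P(1+\|Z\|).\tag{S4}
$$

**Proof of Theorem 1.** Let $y_e$ be the standardized indicator of the edge $e$. Then $Z_{u\nu}$ is the normalized sum of $\prod_{e\in F}y_e$ over stars $F$ with centre in $V_u$ and $\nu_v$ leaves in $V_v$. These products are orthonormal, and a star with at least two edges determines its centre. So $Z$ has mean zero and covariance $I_J$.

Consider a joint cumulant of order $j\ge3$, involving stars with $L$ edges in total. A tuple of stars contributes only if its union is connected and covers each of its edges at least twice. If the union has $b\le L/2$ edges, there are $O(n^{b+1})$ such tuples. Since $|Ey_e^a|\le C\rho^{1-a/2}$ and $\rho\le1$, each contributes $O(\rho^{b-L/2})$. The normalization is of order $n^{-(L+j)/2}$. The cumulant is therefore
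$$
O\Big(n^{1-j/2}\max_{b\le L/2}(n\rho)^{b-L/2}\Big)=o(1).
$$
Thus $Z\to N(0,I_J)$, and (S4) completes the proof. ∎

The same count shows that all moments of $Z_{u\nu}$, $|\nu|\ge1$, are bounded under the null. With a fixed centre, it also shows that $K_l$ has bounded fourth moment under its binomial law.

**Proof of Theorem 2.** For $i\in V_u$, the point $z_{iv}=(\mu_{iv},s_{iv})$ depends only on the community of $i$, and $s_{iv}\le C$. Apply Lemma 3 to each pair $(u,v)$, with the proportions of $V_u$ in the different communities as weights. Here $h_1=0$ by the definition of $p_{uv}$, and $h_l=\sqrt{l!/m_u}\,\gamma_{u,l\mathbf 1_v}$. We obtain
$$
\sum_{i,v}|z_{iv}|^{2r}\le C\sqrt n\,\Gamma_n.\tag{S5}
$$
Since $\delta_n^2\le n^{-1}\sum_{i,v}s_{iv}$, Jensen's inequality gives the first assertion.

*The mean.* Let $x_{iv}=(\xi_{ij}/\sqrt{N_{uv}})_{j\in V_v\setminus\{i\}}$. Its entries are $O(n^{-1/2})$. Its first two power sums are $\mu_{iv}$ and $s_{iv}$, and each higher one is $O(s_{iv}n^{-1/2})$. Newton's identities give, for fixed $l$,
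$$
|l!\,e_l(x_{iv})-H_l(z_{iv})|\le Cn^{-1/2}s_{iv}(1+|\mu_{iv}|)^l .
$$
By independence of the edges, with $N=N_{uv}$,
$$
EK_l(d_{iv};N,p_{uv})=N^{l/2}\binom Nl^{-1/2}e_l(x_{iv}).\tag{S6}
$$
Writing $\bar\mu_i=\max_v|\mu_{iv}|$ and $\bar s_i=\max_vs_{iv}$, we conclude that
$$
EZ_{u\nu}=(1+O(n^{-1}))\gamma_{u\nu}+O\Big(\frac1n\sum_i\bar s_i(1+\bar\mu_i)^{2r}\Big).\tag{S7}
$$

*The variance.* Expand the $i$th summand of $Z_{u\nu}$ in the independent centred variables $(A_{ij}-P_{ij})/\sqrt{N_{uv}p_{uv}(1-p_{uv})}$, whose variances are $O(1/n)$. There are $O(n^b)$ monomials of degree $b$. Their coefficients are bounded multiples of products of elementary symmetric polynomials of the $x_{iv}$, with $b$ entries removed. By Newton's identities, each is $O((1+\bar\mu_i)^{|\nu|-b})$.

Monomials on different edge sets are uncorrelated, and a nonempty edge set occurs for at most two centres. Hence
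$$
\operatorname{Var}Z_{u\nu}\le\frac Cn\sum_i(1+\bar\mu_i)^{4r-2}
\le C+\frac Cn\Big(\sum_i\bar\mu_i^{2r}\Big)^{2-1/r}.\tag{S8}
$$

Now let $\Gamma_n\to\infty$. By (S5), the last term of (S7) is $O(1+\Gamma_n/\sqrt n)$, and the bound (S8) is $O\{1+\Gamma_n^2(\sqrt n\,\Gamma_n)^{-1/r}\}$. So $\|Z-\gamma\|=o_P(\Gamma_n)$, and (S4) gives the result. ∎

**Proof of Theorem 3.** Put $\lambda=\max|z_{iv}|$. By (A3) and (S5), $\lambda=O(n^{-1/(4r)})$, so Lemma 5 applies. Passing to subsequences, we may assume that $\gamma$ converges.

Let $\mathbb P$ be the law of the counts under $(p,\sigma_0)$. Let $\mathbb Q$ be their law under the alternative after a uniform permutation of the nodes within each group. By invariance, the power of a count-based test equals its rejection probability under $\mathbb Q$. Put
$$
d_i=(d_{iv})_v,\qquad T_u=\sum_{i\in V_u}d_i,\qquad f_{0u}=\bigotimes_v\mathrm{Bin}(N_{uv},p_{uv}).
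$$

*Step 1: reduction to conditioned samples.* Condition on the permuted labels and on the number $M_{ab}$ of edges between each pair of communities. The network then consists of boundedly many independent uniform graphs and bipartite graphs. With probability tending to one, Lemma 2 applies to each.

Average over the labels. Given $(M_{ab})$, the arrays $(d_i)_{i\in V_u}$ are then, up to $o(1)$ in total variation, independent over $u$ with the laws of $\mathbf D$ given $W=w$. Here $w$ has label counts $n_a$ and totals $(1+1\{a=b\})M_{ab}$.

These totals have the same means as the corresponding coordinates of $W$, and their variances are $O(n^2\rho)$. So $w$ is $L$-typical with probability $1-O(L^{-2})$. By Lemma 5(a), we may replace the conditioning on $W$ by conditioning on $T_u$.

The numbers of edges between pairs of groups are independent Bernoulli sums. They have the same means under $\mathbb P$ and $\mathbb Q$. Their variances diverge, with ratio $1+O(\lambda^2)$. By the local limit theorem, the two laws of $(T_u)_u$ are at total variation distance $o(1)$.

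Define $\tilde{\mathbb Q}$ by drawing $(T_u)_u$ from $\mathbb P$ and then, independently for each $u$, drawing a sample of size $m_u$ from $f_u$ conditioned to have sum $T_u$. Define $\tilde{\mathbb P}$ in the same way with $f_{0u}$. We have shown that $\tilde{\mathbb Q}$ is within $o(1)$ of $\mathbb Q$ in total variation. By Lemma 2, the same holds for $\tilde{\mathbb P}$ and $\mathbb P$.

Apply Lemma 5(b) to both models. With a star denoting convolution, we have under $\tilde{\mathbb P}$
$$
\frac{d\tilde{\mathbb Q}}{d\tilde{\mathbb P}}
=\prod_u\frac{f_{0u}^{*m_u}(T_u)}{f_u^{*m_u}(T_u)}\prod_{i\in V_u}\frac{f_u(d_i)}{f_{0u}(d_i)}
=(1+o_P(1))\prod_u\prod_{i\in V_u}\frac{f_u(d_i)}{f_{0u}(d_i)}.\tag{S9}
$$

*Step 2: expansion of one factor.* Write $K_{u\nu}=\prod_vK_{\nu_v}(\cdot\,;N_{uv},p_{uv})$. These functions form an orthonormal basis of $L^2(f_{0u})$, so
$$
\frac{f_u}{f_{0u}}-1=\sum_{\nu\ne0}b_{u\nu}K_{u\nu},\qquad b_{u\nu}=\frac{E_{\mathbb Q}Z_{u\nu}}{\sqrt{m_u}} .
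$$
The coefficients with $|\nu|=1$ vanish. For $2\le|\nu|\le2r$, (S7) gives $\sqrt{m_u}\,b_{u\nu}=\gamma_{u\nu}+o(1)$.

For the remaining coefficients, use $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$. For complex $t$, this gives
$$
\Big|\sum_le_l(x_{iv})t^l\Big|\le\exp(\lambda|t|+\lambda^2|t|^2/2).
$$
Cauchy's estimate on $|t|=\sqrt l/\lambda$ yields $|e_l(x_{iv})|\le(5\lambda/\sqrt l)^l$, a bound of the type in Gopalan and Yehudayoff (2020). Since $\binom Nl\ge(N/l)^l$, (S6) gives $|b_{u\nu}|\le(5\lambda)^{|\nu|}$. Therefore
$$
m_u\sum_{|\nu|>2r}b_{u\nu}^2=O(n\lambda^{4r+2})=o(1).
$$
Thus $\sqrt{m_u}(f_u/f_{0u}-1)$ equals $\sum_{2\le|\nu|\le2r}\gamma_{u\nu}K_{u\nu}$, which has bounded fourth moment, plus a centred remainder tending to zero in $L^2(f_{0u})$.

*Step 3: the likelihood ratio.* First let the $d_i$, $i\in V_u$, be independent with law $f_{0u}$, and put $G_i=f_u(d_i)/f_{0u}(d_i)-1$. Step 2 gives
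$$
\max_i|G_i|=o_P(1),\qquad\sum_iG_i=\sum_\nu\gamma_{u\nu}Z_{u\nu}+o_P(1),\qquad\sum_iG_i^2=\sum_\nu\gamma_{u\nu}^2+o_P(1),
$$
with sums over $2\le|\nu|\le2r$.

Under $\tilde{\mathbb P}$, the array $(d_i)_{i\in V_u}$ has density $\mathbb P(T_u=t)/f_{0u}^{*m_u}(t)$ with respect to this product law, where $t$ is its sum. The numerator is $O((n\sqrt\rho)^{-k_0})$. By Lemma 5(b), the density is bounded on $\|t-ET_u\|\le Ln\sqrt\rho$, an event of probability $1-O(L^{-2})$. The three statements therefore also hold under $\tilde{\mathbb P}$.

Expanding the logarithm in (S9), we obtain
$$
\log\frac{d\tilde{\mathbb Q}}{d\tilde{\mathbb P}}=\gamma^\top Z-\frac12\Gamma_n^2+o_P(1).
$$
By the proof of Theorem 1, $Z\to N(0,I_J)$ under $\mathbb P$, and hence under $\tilde{\mathbb P}$. Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6) give contiguity and $Z-\gamma\to N(0,I_J)$ under $\tilde{\mathbb Q}$. The same limit holds under $\mathbb Q$.

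If $\Gamma=0$, the total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero. If $\Gamma>0$, the Neyman–Pearson lemma gives the stated bound. The remaining assertions follow from (S4). ∎

**Proof of Theorem 4.** Take $\mu$, $s$ and $\Delta$ from Lemma 4, and split $V_1$ as evenly as possible. For the new communities, put
$$
B_{ab}=p_{11}+\varepsilon_n\sqrt{p_{11}(1-p_{11})}\Big(\Delta_{ab}+\frac{\mu_a+\mu_b}{\sqrt{m_1}}+\beta\Big),
$$
where $\beta$ keeps the average equal to $p_{11}$. The rows of $\Delta$ and the vector $\mu$ sum to zero, so $\beta=O(1/n)$. Assertions (i) and (ii) follow when $c_2$ is small.

For a node $i$ in the new community $a$,
$$
\mu_{i1}=\varepsilon_n\{\mu_a+O(n^{-1/2})\},\qquad s_{i1}=\varepsilon_n^2\{s_a+O(n^{-1/2})\}.
$$
All other $z_{iv}$ vanish, so only the coordinates $\gamma_{1,l\mathbf 1_1}$ can be nonzero. By Lemma 4 and homogeneity, they are $O(\varepsilon_n^l)$ for $l<2r$ and $O(\sqrt n\,\varepsilon_n^{2r})$ for $l=2r$. This bounds $\Gamma_n$.

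Finally, (S7) and (S8) give $Z_{u\nu}=O_P(1)$ for $1\le|\nu|<2r$, and (S3) transfers this bound to $\hat Z_{u\nu}$. ∎

**Proof of Corollary 1.** Under (A3), a group contains at most $k-k_0+1$ communities. Part (i) follows from Theorems 2–4.

For part (ii), some group contains two communities $a$ and $a'$, and $|B_{ab}-B_{a'b}|\ge c\rho$ for some $b$. One of these two entries is at distance at least $c\rho/2$ from the corresponding $p_{uv}$, and it applies to order $n^2$ pairs of nodes. Hence $\delta_n^2\ge c'\rho$, and Theorem 2 gives consistency when $\sqrt n\,\rho^r\to\infty$.

If $\sqrt n\,\rho^r\to0$, apply Theorem 4 to a well-separated null model, with $\varepsilon_n$ a small fixed multiple of $\sqrt\rho$. The resulting alternative is well separated and has $\Gamma_n\to0$. ∎

**Proof of Theorem 5.** Each $Z_{u,l\mathbf 1_v}$ depends only on the subnetwork on $V_u\cup V_v$. The preceding estimates therefore hold with $m$ in place of $n$, uniformly in $(u,v)$.

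Under the null, all moments of these variables are bounded, and $k_0\le m^{1/c}$. Markov's inequality shows that $\max_{u,v,1\le l\le2r}|Z_{u,l\mathbf 1_v}|\le m^{\eta/2}$ with probability tending to one. On this event, (S3) gives $M_n\le Cm^{\eta/2}$.

Under the alternative, choose a pair $(u,v)$ attaining $\delta_{\max}$. Apply the proof of Theorem 2 to the coordinates $(u,l\mathbf 1_v)$ alone, which involve only the points $z_{iv}$ with $i\in V_u$. With probability tending to one, $M_n\ge c'\sqrt m\,\delta_{\max}^{2r}\ge c'm^{2r\eta}$. This proves (i).

For (ii), apply Theorem 4 to the subnetwork on $V_1$. By the proof of Theorem 3, the law of its randomly permuted degree sequence is within $o(1)$ of the null law in total variation. All other counts are independent of this sequence and have the same law under both hypotheses. ∎

## References

Banerjee, D. and Ma, Z. (2017). Optimal hypothesis testing for stochastic block models with growing degrees. arXiv:1705.05305.

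Bangachev, K. and Bresler, G. (2025). Graph quasirandomness for hypothesis testing of stochastic block models. arXiv:2504.17202.

Bickel, P. J. and Sarkar, P. (2016). Hypothesis testing for automated community detection in networks. *J. R. Stat. Soc. B* 78.

Davison, A. and Ward, O. G. (2026). Information-theoretic limits of exact community recovery from aggregated relational data. arXiv:2612.10942.

Gopalan, P. and Yehudayoff, A. (2020). Concentration for limited independence via inequalities for the elementary symmetric polynomials. *Theory Comput.* 16.

Grübel, R. (2026). Tests of graph homogeneity, subgraph counts, and quasirandomness. arXiv:2609.02214.

Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.* 44.

Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks* 5.

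Hu, J., Zhang, J., Qin, H., Yan, T. and Zhu, J. (2021). Using maximum entry-wise deviation to test the goodness of fit for stochastic block models. *J. Amer. Statist. Assoc.* 116. arXiv:1703.06558.

Janson, S. (1994). Orthogonal decompositions and functional limit theorems for random graph statistics. *Mem. Amer. Math. Soc.* 111.

Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *Proc. 42nd STOC*.

Lei, J. (2016). A goodness-of-fit test for stochastic block models. *Ann. Statist.* 44.

Liebenau, A. and Wormald, N. (2023). Asymptotic enumeration of digraphs and bipartite graphs by degree sequence. *Random Structures Algorithms* 62. arXiv:2006.15797.

Liebenau, A. and Wormald, N. (2024). Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. *J. Eur. Math. Soc.* 26. arXiv:1702.08373.

McKay, B. D. and Skerman, F. (2016). Degree sequences of random digraphs and bipartite graphs. *J. Comb.* 7.

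McKay, B. D. and Wormald, N. C. (1997). The degree sequence of a random graph. I. The models. *Random Structures Algorithms* 11.

Neyman, J. (1937). "Smooth test" for goodness of fit. *Skand. Aktuarietidskr.* 20.

Ouadah, S., Robin, S. and Latouche, P. (2020). Degree-based goodness-of-fit tests for heterogeneous random graph models: independent and exchangeable cases. *Scand. J. Stat.* 47.

Snijders, T. A. B. (1981). The degree variance: an index of graph heterogeneity. *Social Networks* 3.

tom Dieck, T. (1987). *Transformation Groups*. de Gruyter.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

Zhang, L. and Amini, A. A. (2023). Adjusted chi-square test for degree-corrected block models. *Ann. Statist.* 51.

Zhang, Y. and Zhang, Q. (2026). Solving the Ho–Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265.
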